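# Series-parallel realizations of biquadratic impedances with a single capacitor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every positive-real biquadratic function is the impedance of a series-parallel network with at most three capacitors and three inductors. We ask what can be realized if only one capacitor (in mechanical terms, one inerter) is available. For every $n$, we determine exactly which biquadratic impedances have a series-parallel realization with one capacitor, at most $n$ inductors and any number of resistors, and we give an explicit ladder realization for each. These classes increase strictly with $n$, and their union is not semi-algebraic. Nevertheless, every impedance in the union can be realized with two capacitors and two inductors. We deduce that, for any fixed number $m\ge1$ of capacitors, series-parallel realizations of impedances of McMillan degree $m+1$ can require arbitrarily many inductors.

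## I. Introduction

In this paper, we characterise the biquadratic impedances of series-parallel networks that contain a single capacitor. Under the force-current analogy, capacitors correspond to inerters and inductors to springs [1]. An inerter is a more elaborate device than a spring, so it is natural to ask whether inerters can be saved by using more springs, and at what rate of exchange.

The question is prompted by Hughes' study [2] of the sets $\mathcal Z_{m,n}$ of impedances realized by series-parallel networks with at most $m$ capacitors and $n$ inductors. That paper obtains minimal generating sets for $m+n\le3$. Its main concern is with bicubic impedances, but it also treats the biquadratic members of $\mathcal Z_{1,2}$, which arise through a pole-zero cancellation and need not belong to $\mathcal Z_{1,1}$ or $\mathcal Z_{0,2}$. Thus a second inductor can be useful even when it does not raise the degree. We ask whether further inductors ever cease to be useful, and we find that they do not.

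Earlier work on biquadratics has mostly bounded the total number of elements, or of energy storage elements. The series-parallel networks with two storage elements were described in [3], and their impedances were identified in [4] as the *regular* biquadratics. Six-element series-parallel realizations, with three or four storage elements, were studied in [5], [6]. The case $n=2$ of our problem is covered by [2], [6]. Biquadratics with double poles and zeros are considered in [7]. Six storage elements always suffice [8], and are necessary for series-parallel realizations of minimum functions [9]. Separate lower bounds for the numbers of capacitors and inductors are given in [10], but their sum is only the McMillan degree. Finally, [11] allows arbitrarily many springs together with one inerter, but only one damper.

In contrast, we restrict only the number of capacitors. The realizations that result are built by the classical operation of partial pole removal [12], applied alternately to the impedance and the admittance. The main task is to decide how much to remove at each stage. We solve this optimization problem in closed trigonometric form for every number of stages, and prove that no other series-parallel network does better.

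The paper is structured as follows. Section II states the problem, and Section III collects properties of biquadratics. Section IV reduces an arbitrary realization to a sequence of elementary steps. The main results are stated in Section V and proved in Section VI. Theorem 8 gives the realizability condition for each $n$. Theorem 9 and Corollary 10 describe the limit $n\to\infty$ for impedances with real poles and zeros. Theorems 11 and 12 concern the exchange of capacitors for inductors. Section VII gives the mechanical interpretation.

Our notation is as follows. We abbreviate positive-real to PR. *Degree* means McMillan degree, and a *biquadratic* is a real rational function of degree exactly two. The coefficients of a polynomial $F$ of degree at most two are written $F=F_0+F_1s+F_2s^2$.

## II. Series-parallel networks with few capacitors

We follow the definitions of [2], and write
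$$\mathcal Z_M=\bigcup_{m+n=M}\mathcal Z_{m,n},\qquad \mathcal Z_{m,\infty}=\bigcup_n\mathcal Z_{m,n}.$$
The number of resistors is finite but unrestricted. Each set $\mathcal Z_{m,n}$ is invariant under the *rescalings* $Z(s)\mapsto KZ(\lambda s)$ with $K,\lambda>0$, and under the involution
$$Z^\dagger(s)=1/Z(1/s).$$
Also, $Z\in\mathcal Z_{m,n}$ if and only if $1/Z\in\mathcal Z_{n,m}$ [2, Section II]. Hence all of our results have duals in which inductors and capacitors are interchanged.

For $Z\in\mathcal Z_{1,\infty}$, let $\nu(Z)$ be the least $n$ such that $Z\in\mathcal Z_{1,n}$.

**Problem 1.** Determine the biquadratics in $\mathcal Z_{1,\infty}$. For each of them, find $\nu(Z)$ and a realization attaining it.

## III. Regular and nonregular biquadratic impedances

Every PR function of degree at most one lies in $\mathcal Z_1$. A PR biquadratic lies in $\mathcal Z_2$ if and only if it is regular in the sense of [4], and we take this as the definition of *regular*. The regular case of Problem 1 is known: the biquadratics in $\mathcal Z_{1,1}$ and $\mathcal Z_{0,2}$ have $\nu=1$ and $\nu=2$ respectively, and those in $\mathcal Z_{2,0}$ need two capacitors [10]. We call the remaining PR biquadratics *nonregular*.

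A nonregular biquadratic has no pole or zero at $0$ or $\infty$, since otherwise one could extract a storage element and leave a PR function of degree one. It therefore has the form
$$Z=K\frac{c}{d},\qquad c=1+as+ys^2,\qquad d=s^2+bs+x,\tag{1}$$
with $K,x,y>0$ and $a,b\ge0$. Note that $xy=Z(\infty)/Z(0)$, and that $\dagger$ interchanges $(a,y)$ with $(b,x)$.

**Lemma 2** ([4]; see also [2, Section IV]). *A biquadratic (1) with $K>0$ and $a,b,x,y\ge0$ is PR if and only if $ab\ge(1-\sqrt{xy})^2$. Let*
$$\begin{aligned}\lambda_1&=b(ax-b)-x(xy-1),&\lambda_3&=ab-1+xy-b^2y,\\ \lambda_2&=a(by-a)-y(xy-1),&\lambda_4&=ab-1+xy-a^2x.\end{aligned}$$
*Then $Z$ is regular if and only if either $xy\ge1$ and $\max(\lambda_1,\lambda_2)\ge0$, or $xy\le1$ and $\max(\lambda_3,\lambda_4)\ge0$.*

We let $\mathcal D$ be the set of nonregular biquadratics with $xy<1$, and we put
$$\Delta(Z)=b^2y-a^2x=\lambda_4-\lambda_3 .$$
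The set $\mathcal D$ is invariant under $\dagger$, and $\Delta(Z^\dagger)=-\Delta(Z)$. If $\Delta(Z)=0$, then $Z^\dagger$ is a rescaling of $Z$, with $\lambda=\sqrt{x/y}$.

When the poles (resp., zeros) are real, we write
$$d=(s+p)(s+P),\quad\tau=p/P\qquad\big(\text{resp., } c=(1+qs)(1+Qs),\quad\sigma=q/Q\big),$$
with $p\le P$ and $q\le Q$. Then $b^2/x=2+\tau+1/\tau$ and $a^2/y=2+\sigma+1/\sigma$. In particular, if the poles are real, then $\Delta\le0$ if and only if the zeros are real and $\sigma\le\tau$.

**Lemma 3.** *If $Z\in\mathcal D$ has real poles, then $c>0$ on $[-P,0]$.*

*Proof.* We may assume that the zeros are real, and we must show that $PQ<1$. This assertion is invariant under $\dagger$. Since $(pQ)(Pq)=xy<1$, we may therefore assume that $Pq<1$.

Suppose that $PQ\ge1$, so $bQ>1$. By Lemma 2,
$$0<-\lambda_3=(bq-1)(bQ-1)-xy=(bq-1)(pQ-1)-PQ(1-Pq).\tag{2}$$
The middle expression shows that $bq>1$, and so $0<bq-1<pq\le Pq$. Hence
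$$(bq-1)(pQ-1)\le\max(0,\,xy-Pq)<1-Pq\le PQ(1-Pq),$$
which contradicts (2). ∎

## IV. Reduction to elementary steps

**Definition 4.** A *step* is one of the following four operations, in which $t,r>0$.

1. *Series resistor:* $Z\mapsto Z+t$.
2. *Parallel resistor:* $1/Z\mapsto1/Z+t$.
3. *Series section:* $Z\mapsto Z+ts/(s+r)$, where $-r$ is a pole of $Z$.
4. *Parallel section:* $1/Z\mapsto1/Z+t/(1+rs)$, where $-1/r$ is a zero of $Z$.

A section uses one inductor and one resistor, and $\dagger$ interchanges series and parallel steps. If $Z=Kc/d$ is obtained from $Z'=Kc'/d$ by a series section, then, after renaming the parameters,
$$c=c'+ts(s+r),\qquad r\in\{p,P\}.\tag{3}$$
Throughout, primes on $Z,c,a,y$ refer to the function before a step.

**Lemma 5.** *Let $Z\in\mathcal Z_{1,n}$ be a nonregular biquadratic. Then there are PR biquadratics $Z^{(0)},\dots,Z^{(l)}=Z$, each obtained from its predecessor by a step, such that $Z^{(0)}$ is regular and the others are nonregular. The first step is a section, and at most $n-1$ steps are sections.*

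*Proof.* We use a form of the capacitor count in [10]. For a real rational function $F$ and $\operatorname{Im}\zeta<0$, let $\kappa(F)$ be the number of solutions of $F(s)=\zeta$ with $\operatorname{Im}s>0$, counted with multiplicity. Solutions cannot cross the extended real line, so $\kappa(F)$ is independent of $\zeta$, and $\kappa(-1/F)=\kappa(F)$.

If $\kappa(Z)=0$, then $Z$ maps the upper half-plane into itself. Its finite poles are then real and simple, with negative residues. As $Z$ is PR, its partial fraction expansion would place it in $\mathcal Z_{0,2}$. Thus $\kappa(Z)\ge1$, and any realization of $Z$ contains a capacitor.

Now let $\zeta\to\infty$ along the negative imaginary axis. This expresses $\kappa(F)$ as a sum of contributions from the poles of $F$. Each contribution depends only on the position, order and leading coefficient of the pole. A simple real pole contributes $0$ if its residue is negative and $1$ if it is positive. A simple pole at infinity, with leading term $Ls$, contributes $0$ if $L>0$ and $1$ if $L<0$. Consider adding to $F$ one of the terms
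$$\pm t,\qquad ts,\qquad \frac{ts}{s+r},\qquad-\frac ts,\qquad-\frac{t}{1+rs}\qquad(t,r>0).\tag{4}$$
It follows that this cannot increase $\kappa$, and that it strictly decreases $\kappa$ if it cancels a pole.

A realization of $Z$ is built from its capacitor by successively connecting resistor-inductor networks in series or in parallel. Replace these networks by their series or parallel Foster forms [12], which does not increase the number of inductors. We obtain a sequence of PR functions leading from $1/(Cs)$ to $Z$, in which each transition adds a term (4) to $F$ or to $-1/F$. At most $n$ of these terms are nonconstant. Since $\kappa(1/(Cs))=1\le\kappa(Z)$, no pole is ever cancelled. Hence the degree is nondecreasing along the sequence, and never exceeds two.

Let $Z^{(0)}$ be the last member of the sequence that lies in $\mathcal Z_2$. All later members are nonregular biquadratics. Since the successor of $Z^{(0)}$ is not in $\mathcal Z_2$, the function $Z^{(0)}$ has degree two and the next term added is nonconstant. In particular, at least one nonconstant term was used in reaching $Z^{(0)}$. From $Z^{(0)}$ onwards the degree is constant, so the pole of each added term is present both before and after the addition. By nonregularity it is neither $0$ nor $\infty$. Thus all of these transitions are steps. ∎

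**Lemma 6.** *In Lemma 5, $Z^{(1)},\dots,Z^{(l)}\in\mathcal D$.*

*Proof.* Let $Z'$ be regular or in $\mathcal D$, and let a step take $Z'$ to a nonregular $Z$. It suffices to show that $Z\in\mathcal D$. For a resistor, $Z'$ must be nonregular, and the inequality $Z'(0)>Z'(\infty)$ is preserved. By symmetry, it remains to consider a series section.

Let $t$ in (3) increase from zero to its final value. Then $y$ increases, while $b$, $x$ and $A=a-ry$ are constant. Since $br-x=r^2$,
$$\frac{d\lambda_1}{dt}=xr^2>0,\qquad\frac{\lambda_2}{y}=1+(b-2r)A-\frac{A^2}{y}.$$
So, once $xy\ge1$ and $\max(\lambda_1,\lambda_2)\ge0$, these inequalities persist. If $xy'>1$, they hold initially, by Lemma 2. They also hold whenever $xy=1$, because then $\lambda_1=b(ax-b)$ and $\lambda_2=ay(b-ax)$. As $Z$ is nonregular, we conclude that $xy<1$ throughout. ∎

## V. The biquadratic impedances in $\mathcal Z_{1,n}$

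For an integer $j\ge0$ and an angle $\varphi\in[0,\pi/2)$ with $j\varphi<\pi/2$, let
$$p_j=\frac{\sin j\varphi}{\sqrt{\cos\varphi}},\qquad P_j=\frac{(1-j\sin\varphi)\sqrt{\cos\varphi}}{\cos j\varphi},\qquad B_j=p_j+P_j,\qquad X_j=p_jP_j.$$
For $j\ge1$, the ratio
$$\tau_j(\varphi)=\frac{p_j}{P_j}=\frac{\sin j\varphi\cos j\varphi}{(1-j\sin\varphi)\cos\varphi}$$
has positive derivative on $[0,\pi/(4j)]$. Moreover,
$$p_j>P_j\quad\text{if }\pi/4\le j\varphi<\pi/2,\tag{5}$$
because then $(1-j\sin\varphi)\cos\varphi\le1-\sin j\varphi<\cos^2j\varphi\le\sin j\varphi\cos j\varphi$. Hence there is a $\varphi_j<\pi/(4j)$ such that $\tau_j$ maps $[0,\varphi_j]$ diffeomorphically onto $[0,1]$. With $\tau_0=0$, comparison of numerators and denominators gives
$$\tau_{j-1}(\varphi)<\tau_j(\varphi)\qquad(0<\varphi\le\varphi_j).\tag{6}$$

**Definition 7.** For $k\ge1$, define $h_k$ on $[0,1]$ by
$$h_k(\tau_k(\varphi))=(1-k\sin\varphi)^2+(1-k\sin\varphi)\cos\varphi\,\tan k\varphi\qquad(0\le\varphi\le\varphi_k).$$
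For $0\le u\le U$ and $U>0$, let $H_k(u,U)=h_k(u/U)/U$. We say that $Z$ in (1) satisfies $(S_k)$ if there are $g\ge0$, $e>0$ and such a pair $u,U$ for which
$$d-gc=e(s+u)(s+U)\qquad\text{and}\qquad a-uy\ge H_k(u,U).\tag{7}$$

Note that $h_k>0$, $h_k(0)=1$ and $h_1(\tau)=1/(1+\tau)$. Condition $(S_k)$ is invariant under rescaling. Whatever the value of $k$, it involves only one free parameter, namely $g\in[0,x]$.

The following theorem solves Problem 1. The assumption $\Delta\ge0$ loses no generality, since $Z$ may be replaced by $Z^\dagger$.

**Theorem 8.** *Let $Z$ in (1) be a nonregular biquadratic with $\Delta(Z)\ge0$, let $n\ge2$, and put $k=n-1$. The following are equivalent.*

1. *$Z\in\mathcal Z_{1,n}$.*
2. *$Z(0)>Z(\infty)$ and $Z$ satisfies $(S_k)$.*
3. *$Z$ is the impedance of a ladder network with one capacitor, at most $n$ inductors and at most $n+1$ resistors.*

*In this case, a realization is obtained as follows. The parameter $g$ can be chosen so that $u>0$ and equality holds in (7). Rescale the frequency so that $(u,U)=(p_k,P_k)$ for some $\varphi\in(0,\varphi_k]$. Then*
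$$\frac1{W_1}=B_1s+\frac{X_1}{1+B_0s},\qquad W_{j+1}^\dagger=W_j+\frac{(X_{j+1}-X_{j-1})s}{s+P_j}\quad(1\le j<k),\tag{8}$$
$$\frac KZ=g+e\left(W_k+\frac{(y-X_{k-1})s}{s+P_k}\right)^{-1},\tag{9}$$
*where all of the displayed coefficients are non-negative.*

When the poles and zeros are real, the parameter $g$ can be eliminated in the limit $n\to\infty$.

**Theorem 9.** *Let $Z\in\mathcal D$ have real poles and zeros, with $\tau\le\sigma$. Let $\theta\in(0,\pi/4)$ be the solution of $\sin\theta\cos\theta=\tau(1-\theta)$, and put*
$$h_\infty(\tau)=(1-\theta)^2+(1-\theta)\tan\theta,\qquad\delta=P(a-py)-h_\infty(\tau).$$
*Then $Z\in\mathcal Z_{1,\infty}$ if and only if $\delta>0$. In this case,*
$$\nu(Z)=\sqrt{\frac{(1-\theta)\theta^3}{3\delta}}+O(1),$$
*where the error is bounded in terms of $\tau$ alone.*

**Corollary 10.** *Let $2\theta_*+\sin2\theta_*=2$, and let $\rho_*=1/\sin^2\theta_*=3.624\ldots$. For $\rho>0$,*
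$$Z_\rho(s)=\left(\frac{s+\rho}{s+1}\right)^2\in\mathcal Z_{1,\infty}\iff\tfrac13\le\rho<\rho_*,$$
*and $\nu(Z_\rho)\to\infty$ as $\rho\uparrow\rho_*$. The number $\rho_*$ is transcendental. Moreover, the coefficient vectors of the biquadratics in $\mathcal Z_{1,\infty}$ do not form a semi-algebraic set.*

Thus no finite list of polynomial inequalities decides which biquadratics lie in $\mathcal Z_{1,\infty}$, and no finite list of one-capacitor series-parallel configurations realizes them all. A second capacitor removes the need for long ladders.

**Theorem 11.** *Let $Z\in\mathcal Z_{1,\infty}$ be a nonregular biquadratic. Then $Z\in\mathcal Z_{m,n}$ if and only if either $m\ge1$ and $n\ge\nu(Z)$, or $m\ge2$ and $n\ge2$. Every integer greater than or equal to two occurs as $\nu(Z)$ for some such $Z$.*

**Theorem 12.** *For all $m\ge1$ and $n\ge2$, there is an impedance of degree $m+1$ that lies in both $\mathcal Z_{m,n}$ and $\mathcal Z_{m+1,2}$, but not in $\mathcal Z_{m,n-1}$.*

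**Remark 13.** The series-parallel restriction cannot be dropped from Theorem 8. Certain biquadratic minimum functions have bridge realizations with three storage elements [13, Theorem 4]. After replacing $s$ by $1/s$ if necessary, such a bridge has at most one capacitor. But a minimum function is nonregular with $ab<1+xy$, so it is not in $\mathcal Z_{1,\infty}$, by (16) below.

## VI. The biquadratic impedances in $\mathcal Z_{1,n}$: proofs

Lemmas 14 and 15 show that $h_{k+1}$ is obtained from $h_k$ by optimizing a single section. Lemmas 16 and 17 track the conditions $(S_k)$ along a sequence of steps. We then prove the results of Section V in order.

Put $\alpha=\cos\varphi$, $\beta_j=\cos^2j\varphi/\cos\varphi$, and
$$\eta_j=\alpha p_j+\beta_jP_j=\sqrt{\cos\varphi}\,\sin j\varphi+\frac{(1-j\sin\varphi)\cos j\varphi}{\sqrt{\cos\varphi}}.$$
Thus $\eta_k=H_k(p_k,P_k)$ for $0\le\varphi\le\varphi_k$.

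**Lemma 14.** *Let $j\ge1$ and $0\le\varphi\le\varphi_j$. Then $1-p_jp_{j\pm1}>0$, and*
$$B_{j\pm1}-p_jX_{j\pm1}=\eta_j,\tag{10}$$
$$p_{j+1}+p_{j-1}=2\alpha p_j,\qquad p_{j+1}p_{j-1}=\alpha-\beta_j.\tag{11}$$
*The gradient of $H_j$ at $(p_j,P_j)$ is $(-\alpha,-\beta_j)$. In particular, $H_j$ is decreasing in its second argument.*

*Proof.* We have $(j+1)\varphi<\pi/2$. The addition formulae give (11) and
$$1-p_jp_{j\pm1}=\cos j\varphi\,\cos((j\pm1)\varphi)/\cos\varphi>0.$$
Substituting this into $p_{j\pm1}+P_{j\pm1}(1-p_jp_{j\pm1})$ gives (10).

Now let $v=1-j\sin\varphi$ and $\mu=\cos j\varphi/\cos\varphi$, and consider the curve
$$(u,U)=\sqrt\alpha\,(p_j,P_j)=(\sin j\varphi,\;v/\mu).$$
On this curve, $H_j=u+\mu v=u+\mu^2U$ and $du=-\mu\,dv$. Hence
$$dH_j=v\,d\mu=-du-\mu^2dU .$$
So the covector $(-1,-\mu^2)$ gives the derivative of $H_j$ along the curve. It also gives the radial derivative, by Euler's identity, since $H_j$ is homogeneous of degree $-1$. These directions are independent, because $\tau_j$ has positive derivative. The gradient at $(u,U)$ is therefore $(-1,-\mu^2)$, and the result follows by homogeneity. ∎

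Define
$$f(\sigma,\tau,w)=(1+\sigma)w-\sigma\tau w^2 .$$
For $\sigma,\tau\in[0,1]$, this has positive derivative with respect to $w$ on $[0,1)$. If the poles and zeros are real and $w=PQ$, then
$$P(a-py)=f(\sigma,\tau,w),\qquad Q(b-qx)=f(\tau,\sigma,w).\tag{12}$$

**Lemma 15.** *Let $k\ge1$ and $0<\tau\le1$. Then $h_{k+1}(\tau)<h_k(\tau)\le1/(1+\tau)$. For each $\sigma\in[0,\tau]$, there is a unique $w_k(\sigma)\in(0,1)$ such that $f(\tau,\sigma,w_k(\sigma))=h_k(\sigma)$. The function*
$$\psi_k(\sigma)=f(\sigma,\tau,w_k(\sigma))$$
*first decreases and then increases on $[0,\tau]$, and*
$$\psi_k(0)=h_1(\tau),\qquad\psi_k(\tau)=h_k(\tau),\qquad\min\psi_k=h_{k+1}(\tau),\qquad\psi_{k+1}\le\psi_k .$$

*Proof.* We use induction on $k$, with the hypothesis that $h_k(\sigma)\le1/(1+\sigma)$ on $[0,1]$. This gives $f(\tau,\sigma,1)=1+\tau(1-\sigma)>h_k(\sigma)$. Hence $w_k$ exists, is unique, and is continuously differentiable. The values of $\psi_k$ at the endpoints are immediate.

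To find the sign of $d\psi_k/d\sigma$ at a given $\sigma\in(0,\tau)$, write $\sigma=\tau_k(\varphi)$. Choose $P=w_k(\sigma)/P_k$ and $p=\tau P$, and put $b=p+P$ and $x=pP$. Now hold $p$ and $P$ fixed, and let $Q=w_k/P$ and $q=\sigma Q$ vary with $\sigma$. Then
$$b-qx=H_k(q,Q),\qquad\psi_k=PA,\quad\text{where }A=q+Q-pqQ.$$
At the given point, $(q,Q)=(p_k,P_k)$. There, Lemma 14 gives
$$\beta_k\,dQ=-(\alpha-x)\,dq,\qquad(1-pq)P=\alpha q+\beta_kQ-p.$$
Using these relations and (11), we obtain
$$\beta_kQ^2\,d\sigma=(b-2qx)\,dq,$$
$$\beta_k\,dA=\big(\beta_k(1-pQ)-(1-pq)(\alpha-pP)\big)dq=-(p-p_{k-1})(p-p_{k+1})\,dq.$$
Since $qP<1$, we have $b-2qx>P-p\ge0$. Thus $d\psi_k/d\sigma$ has the sign of $(p-p_{k-1})(p_{k+1}-p)$.

By (10), the three points $(p,P)$ and $(p_{k\pm1},P_{k\pm1})$ lie on the graph of
$$\Xi(\xi)=\frac{\eta_k-\xi}{1-q\xi},\qquad\xi<1/q.$$
This function is strictly decreasing, since $q\eta_k=\sigma h_k(\sigma)<1$. So $\xi-\tau\,\Xi(\xi)$ is strictly increasing, and it vanishes at $\xi=p$. It follows that $p_{k\pm1}-p$ has the sign of $p_{k\pm1}-\tau P_{k\pm1}$.

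By (6), $\tau_{k-1}(\varphi)<\sigma<\tau$, so $p_{k-1}<p$. Next, let $\varphi^*\in(0,\varphi_{k+1}]$ solve $\tau_{k+1}(\varphi^*)=\tau$. By (5) and the monotonicity of $\tau_{k+1}$, the quantity $p_{k+1}-\tau P_{k+1}$ has the sign of $\varphi-\varphi^*$. Therefore $\psi_k$ strictly decreases up to $\sigma^*=\tau_k(\varphi^*)$ and strictly increases thereafter. Here $0<\sigma^*<\tau$, by (6).

At $\sigma^*$ we have $(p,P)=(p_{k+1},P_{k+1})$, so $A=\eta_{k+1}$ by (10). Hence
$$h_{k+1}(\tau)=P_{k+1}\eta_{k+1}=\psi_k(\sigma^*)<\psi_k(\tau)=h_k(\tau).$$
As $\tau$ was arbitrary, this completes the induction. Finally, $h_{k+1}\le h_k$ implies $w_{k+1}\le w_k$, and so $\psi_{k+1}\le\psi_k$. ∎

In particular, $(S_k)$ implies $(S_{k+1})$. Also, for $0\le\sigma\le\tau$ and $0<w<1$,
$$f(\tau,\sigma,w)\ge h_k(\sigma)\iff f(\sigma,\tau,w)\ge\psi_k(\sigma),\tag{13}$$
since both inequalities say that $w\ge w_k(\sigma)$.

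The next lemma shows that three of the four steps preserve $(S_k)$.

**Lemma 16.** *Let the PR biquadratic $Z'$ satisfy $(S_k)$. If $Z\in\mathcal D$ is obtained from $Z'$ by a parallel resistor, a series resistor or a series section, then $Z$ satisfies $(S_k)$.*

*Proof.* Write $Z'=Kc'/d$. Let $\tilde d=d-gc'=e(s+u)(s+U)$ be as in (7), and let
$$\ell(F)=F_1-uF_2-H_k(u,U)F_0 .$$
The inequality in (7) reads $\ell(c')\ge0$. In this form, $(S_k)$ is unaffected if the numerator and denominator are multiplied by positive constants.

A parallel resistor merely increases $g$. A series resistor replaces $c'$ by
$$c=c'+td=(1+tg)c'+t\tilde d$$
for some $t>0$. Then $d-gc/(1+tg)=\tilde d/(1+tg)$. Moreover $\ell(c)\ge0$, because $\ell(\tilde d)=e\,(U-u\,h_k(u/U))\ge0$.

Now consider a series section (3). By Lemma 3,
$$c'(-r)=c(-r)>0,\qquad c'(-p)\ge c(-p)>0.$$
So $\tilde d$ is non-positive at $-p$ and $-r$, which gives $u\le p\le r\le U$. Hence $\ell(c)=\ell(c')+t(r-u)\ge0$. This completes the proof if $g=0$.

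Suppose that $g>0$, in which case $u<U$. From (3) and Lemma 3,
$$0<c(-u)\le c'(-u),\qquad c(-U)\ge c'(-U).$$
Also $c(-U)>0$. This follows from Lemma 3 if $U\le P$, and from $gc'(-U)=d(-U)>0$ otherwise. Put $\hat g=d(-u)/c(-u)\ge g$. Then $d-\hat gc$ vanishes at $-u$ and is non-positive at $-U$.

The quadratic $d-xc$ is convex, vanishes at $0$, and is negative at $-p$. It is therefore non-positive at $-u$, so $\hat g\le x$ and $1-\hat gy>0$. We conclude that
$$d-\hat gc=(1-\hat gy)(s+u)(s+\hat U)\quad\text{with }\hat U\ge U.$$
By Lemma 14, $a-uy\ge H_k(u,U)\ge H_k(u,\hat U)$, as required. ∎

We next consider a series section applied to a function $Z'$ for which $Z'^\dagger$ satisfies $(S_k)$. This raises the index by at most one.

**Lemma 17.** *Let $Z\in\mathcal D$ have real poles, and let $Z'$ be a PR biquadratic related to $Z$ by (3), with $t\ge0$.*

1. *If $\Delta(Z)\le0$, then $\Delta(Z')\le0$.*
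2. *Suppose that $Z'\in\mathcal D$, that $\Delta(Z')\le0$, and that $Z'^\dagger$ satisfies $(S_k)$. Then $a-py\ge H_{k+1}(p,P)$. If also $\Delta(Z)\le0$, then $b-qx\ge H_{k+1}(q,Q)$.*

*Proof.* We will use the following observation: if $0\le u\le U$ and $(1+us)(1+Us)$ is non-positive at $-1/q$ and $-1/Q$, then $u\le q\le Q\le U$.

To prove 1), note that the zeros of $c$ are real, and lie to the left of $-P$ by Lemma 3. By (3), $c'\le0$ at these zeros. Since $c'$ has non-negative coefficients, it factors as in the observation, with $u/U\le\sigma\le\tau$. Hence $\Delta(Z')\le0$.

To prove 2), note that $(S_k)$ for $Z'^\dagger$ provides $g,e,u,U$ with
$$\tilde c:=c'-gd=e(1+us)(1+Us),\qquad b-ux\ge H_k(u,U).$$
Put $\tilde\sigma=u/U$ and $\tilde w=PU$. The zeros of $c'$ are real and lie to the left of $-P$, so $\tilde c\le0$ at both of them. The observation gives $\tilde\sigma\le\tau$ and $uP<1$. Since $\tilde c(-P)=c'(-P)>0$, it follows that $\tilde w<1$. With $\tilde A=u+U-puU$, equations (12) and (13) now give $P\tilde A\ge\psi_k(\tilde\sigma)$.

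The functional $F\mapsto F_1-pF_2-\tilde AF_0$ takes the values
$$0,\qquad P(1-pu)(1-pU)>0,\qquad r-p\ge0$$
on $\tilde c$, $d$ and $s(s+r)$ respectively. It is therefore non-negative on $c=\tilde c+gd+ts(s+r)$. By Lemma 15,
$$P(a-py)\ge\psi_k(\tilde\sigma)\ge h_{k+1}(\tau).\tag{14}$$
This is the first assertion.

If $\Delta(Z)\le0$, then the zeros of $c$ are real and lie to the left of $-P$, where $\tilde c\le c$. So $\tilde\sigma\le\sigma\le\tau$ and $PQ<1$. Since $\psi_{k+1}$ first decreases and then increases,
$$\psi_{k+1}(\sigma)\le\max\big(\psi_{k+1}(\tilde\sigma),\,h_{k+1}(\tau)\big)\le\psi_k(\tilde\sigma).$$
The second assertion now follows from (12)–(14). ∎

*Proof of Theorem 8.* It is clear that 3) implies 1).

**1) ⇒ 2).** Say that a function $F\in\mathcal D$ *has order $j$* if both of the following hold:

- if $\Delta(F)\ge0$, then $F$ satisfies $(S_j)$;
- if $\Delta(F)\le0$, then $F^\dagger$ satisfies $(S_j)$.

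This property is invariant under $\dagger$, and order $j$ implies order $j+1$. Take the sequence in Lemmas 5 and 6. It suffices to show that $Z^{(1)}$ has order $1$, that a resistor preserves order $j$, and that a section takes order $j$ to order $j+1$. By symmetry, we need only consider series sections. In each case, we denote the step by $Z'\mapsto Z$.

*The first step.* Here $Z'$ is regular and $xy'<xy<1$. So $\lambda_3(Z')\ge0$ or $\lambda_4(Z')\ge0$.

Suppose that $\lambda_3(Z')\ge0$. The functional $F\mapsto F_1-pF_2-F_0/b$ takes the non-negative values $\lambda_3(Z')/b$, $P-x/b$ and $r-p$ on $c'-y'd$, $d$ and $s(s+r)$ respectively. Hence $a-py\ge1/b=H_1(p,P)$, and $Z$ satisfies $(S_1)$ with $g=0$. If $\Delta(Z)\le0$, then $PQ<1$ by Lemma 3, and $P(a-py)\ge h_1(\tau)\ge\psi_1(\sigma)$ by Lemma 15. So $Z^\dagger$ satisfies $(S_1)$, by (12) and (13).

Suppose instead that $\lambda_4(Z')\ge0>\lambda_3(Z')$. Then $\Delta(Z')>0$, so $\Delta(Z)>0$ by Lemma 17. For any function (1) with $xy<1$, we have
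$$d-xc=(1-xy)\,s(s+U),\qquad\lambda_4=(1-xy)(aU-1),\qquad U=\frac{b-ax}{1-xy}.\tag{15}$$
Applied to $Z'$, this shows that $Z'$ satisfies $(S_1)$ with $g=x$ and $u=0$. By Lemma 16, $Z$ also satisfies $(S_1)$.

*A resistor.* Let $Z'$ have order $j$, and assume by symmetry that $\Delta(Z)\ge0$. If $\Delta(Z')\ge0$, then Lemma 16 applies directly. Otherwise, let the parameter $t$ of the step increase from zero. The intermediate functions lie in $\mathcal D$, since adding a resistor preserves regularity. One of them, say $F$, has $\Delta(F)=0$. By Lemma 16, $F^\dagger$ satisfies $(S_j)$. So does its rescaling $F$, and hence so does $Z$, again by Lemma 16.

*A later section.* Let $Z'$ have order $j$. If $\Delta(Z')>0$, then $\Delta(Z)>0$ by part 1) of Lemma 17, and $Z$ has order $j$ by Lemma 16. If $\Delta(Z')\le0$, then $Z$ has order $j+1$ by part 2) of Lemma 17.

**2) ⇒ 3).** In the spirit of the continuity argument of [2], we vary a resistor until a constraint becomes active. Let (7) hold for $g=g_0$. Then $g_0\le x$ and $b>0$. Also $b>ax$, because $a^2x^2\le b^2xy<b^2$. So, for $g\in[g_0,x]$, the coefficients of $d-gc$ satisfy
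$$1-gy>0,\qquad b-ga>0,\qquad x-g\ge0.$$

The roots $-u,-U$ of $d-gc$ remain real on this interval. Indeed, if the poles of $Z$ are real, then $u\le p\le P\le U$ by Lemma 3. If they are not real, then neither are the zeros, as $\Delta\ge0$. In that case $c>0$ and $d-gc\le d-g_0c$ on the real line. In both cases, for $g<x$,
$$(u+U)^2/(uU)\ge b^2/x\ge a^2/y .$$

At $g=x$, the inequality in (7) fails, by (15) and nonregularity. Hence equality holds for some $g\in[g_0,x)$, and then $u>0$. Rescale so that $(u,U)=(p_k,P_k)$. We then have
$$a=\eta_k+p_ky,\qquad a^2/y\le B_k^2/X_k .$$

Define
$$W_j=\frac{1+B_{j-1}s+X_{j-1}s^2}{s^2+B_js+X_j}\qquad(1\le j\le k).$$
Since $X_0=0$ and $B_0B_1=1$, the first equation in (8) holds. The remaining equations in (8) and (9) follow from (10) and the relation $a=\eta_k+p_ky$.

It remains to check the signs. For $1\le j<k$, we have $\tau_j(\varphi)<1$ by (6). Since $X_j=(1-j\sin\varphi)\tan j\varphi$, it follows that
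$$X_{j+1}-X_{j-1}=\frac{2\sin\varphi\,\big((1-j\sin\varphi)\cos\varphi-\sin j\varphi\cos j\varphi\big)}{\cos((j+1)\varphi)\cos((j-1)\varphi)}>0.$$
Finally, suppose that $y<X_{k-1}$, so $k\ge2$. By (10),
$$(1-p_kp_{k-1})(1-p_kP_{k-1})=1-p_k\eta_k .$$
The right-hand side is positive by Lemma 15, and the first factor is positive by Lemma 14. Therefore
$$\eta_k-p_kX_{k-1}=p_{k-1}(1-p_kP_{k-1})+P_{k-1}(1-p_kp_{k-1})>0.$$
The function $\xi\mapsto(\eta_k+p_k\xi)^2/\xi$ is strictly decreasing on $(0,\eta_k/p_k]$. With (6) and (10), this gives
$$a^2/y>B_{k-1}^2/X_{k-1}>B_k^2/X_k,$$
a contradiction. So $y\ge X_{k-1}$.

Now $W_1$ is realized by one element of each type. Each of the $k$ subsequent sections adds at most one inductor and one resistor, and $g$ adds at most one resistor. This proves 3). ∎

*Proof of Theorem 9.* If $P(a-py)\ge h_k(\tau)$, then $(S_k)$ holds with $g=0$, so $Z\in\mathcal Z_{1,k+1}$. Conversely, if $Z\in\mathcal Z_{1,n}$, then $Z$ satisfies $(S_{n-1})$. Applying the second assertion in part 2) of Lemma 17 to $Z^\dagger$, with $t=0$, gives $P(a-py)\ge h_n(\tau)$. Thus $Z\in\mathcal Z_{1,\infty}$ if and only if $P(a-py)\ge h_k(\tau)$ for some $k$. If $k$ is the least such index, then $\nu(Z)\in\{k,k+1\}$.

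To expand $h_k(\tau)$, put $\vartheta=k\varphi$ and $\varepsilon=k^{-2}$. Then $h_k(\tau)=v^2+\sin^2\vartheta/\tau$, where
$$\sin\vartheta\cos\vartheta=\tau v\cos(\vartheta/k),\qquad v=1-k\sin(\vartheta/k)=1-\vartheta+\varepsilon\vartheta^3/6+O(\varepsilon^2).$$
These equations are analytic in $(\vartheta,\varepsilon)$. Since $\cos2\theta+\tau>0$, the implicit function theorem gives $\vartheta=\theta+\gamma\varepsilon+O(\varepsilon^2)$ for some $\gamma$. The coefficient of $\varepsilon$ in $h_k(\tau)$ is
$$2(1-\theta)(\theta^3/6-\gamma)+2\gamma\sin\theta\cos\theta/\tau=(1-\theta)\theta^3/3.$$
Hence
$$h_k(\tau)=h_\infty(\tau)+\frac{(1-\theta)\theta^3}{3k^2}+O(k^{-4}).$$
The sequence $h_k(\tau)$ is strictly decreasing by Lemma 15, and both assertions follow. ∎

*Proof of Corollary 10.* The case $\rho=1$ is trivial. Otherwise, $a=2/\rho$, $y=1/\rho^2$, $b=2$ and $x=1$. By Lemma 2, $Z_\rho$ is PR for $3-2\sqrt2\le\rho\le3+2\sqrt2$, and regular for $1/3\le\rho\le3$. In the regular case it lies in $\mathcal Z_{1,1}$, since a double pole excludes $\mathcal Z_{2,0}$ and $\mathcal Z_{0,2}$. Lemma 6 excludes $\rho<1/3$.

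For $3<\rho\le3+2\sqrt2$, apply Theorem 9 with $\sigma=\tau=1$ and $\theta=\theta_*$. Since $1-\theta_*=\sin\theta_*\cos\theta_*$, we find that
$$\delta=(1-1/\rho_*)^2-(1-1/\rho)^2 .$$
This proves the statements about $Z_\rho$. If $\rho_*$ were algebraic, then $\sin2\theta_*$ would be algebraic, and so would $2\theta_*=2-\sin2\theta_*\ne0$. This contradicts Lindemann's theorem.

Finally, $Z_{\rho_*}$ is an interior point of $\mathcal D$, by Lemma 2. Consider the nearby functions with $P=1$, $\sigma=\tau$ and $Q=w$. By Theorem 9, these lie in $\mathcal Z_{1,\infty}$ if and only if $f(\tau,\tau,w)>h_\infty(\tau)$. If the realizable set were semi-algebraic, then $h_\infty$ would be semi-algebraic on an interval. There would then be a nonzero polynomial $\Phi(\tau,h)$, which we may take not to be divisible by $\tau$, such that
$$\Phi\left(\frac{\sin\theta\cos\theta}{1-\theta},\ (1-\theta)^2+(1-\theta)\tan\theta\right)=0$$
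on an interval of values of $\theta$. The left-hand side is meromorphic, so it vanishes identically. Setting $\theta=j\pi$ gives $\Phi(0,(1-j\pi)^2)=0$ for every integer $j$. Thus $\tau$ divides $\Phi$, a contradiction. ∎

*Proof of Theorem 11.* Since $Z$ is nonregular, it needs a capacitor. It also needs at least two inductors. Otherwise $1/Z\in\mathcal Z_{1,\infty}$, and Lemma 6 would place both $Z$ and $1/Z$ in $\mathcal D$, which is impossible. For the first assertion, it remains to show that $Z\in\mathcal Z_{2,2}$. We may assume that $\Delta(Z)\ge0$.

Consider the bilinear form
$$E(F,G)=F_1G_1-F_0G_2-F_2G_0,$$
evaluated on the numerators and denominators in (8) and (9). It vanishes for $W_1$, and it is unchanged by $\dagger$. Adding $ts(s+p_j)$ to the numerator of $W_j$ increases it by $tp_j^2$. Hence $E(c,d-gc)\ge0$. Moreover,
$$0>\lambda_4=E(c,d)-xE(c,c)=E(c,d-gc)-(x-g)E(c,c),$$
so $E(c,c)>0$. Therefore
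$$ab-1-xy=E(c,d)=E(c,d-gc)+gE(c,c)\ge0.\tag{16}$$

Put $\hat a=a-1/b\ge xy/b$. Then
$$\frac cd=\left(bs+\frac{bx}{s+b}\right)^{-1}+\left(\frac{x}{\hat as}+\frac{s+b-xy/\hat a}{ys+\hat a}\right)^{-1}.$$
The first summand lies in $\mathcal Z_{1,1}$. In the second, the last fraction is a PR admittance of degree at most one. It needs an inductor only if its residue is positive, that is, only if $d(-\hat a/y)<0$. Apart from this case, the second summand also lies in $\mathcal Z_{1,1}$, and $Z\in\mathcal Z_{2,2}$. In the exceptional case, the poles are real and $\hat a>py$. Then $(S_1)$ holds with $g=0$, so $Z\in\mathcal Z_{1,2}\subset\mathcal Z_{2,2}$.

For the second assertion, $Z_\rho$ satisfies $(S_1)$ with $g=0$ when $3<\rho\le2+\sqrt2$, so the value $2$ occurs. Given $j\ge3$, choose $\rho$ with $\nu(Z_\rho)>j$, and realize $Z_\rho$ by (8) and (9) with $n=\nu(Z_\rho)$. Then $\nu(W_j)=j$, since a realization of $W_j$ with fewer inductors would give one of $Z_\rho$ with fewer than $n$. The members of $\mathcal Z_2\cap\mathcal Z_{1,\infty}$ have $\nu\le2$, so $W_j$ is a nonregular biquadratic. ∎

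*Proof of Theorem 12.* By Theorem 11, there is a nonregular biquadratic $Z\in\mathcal Z_{2,2}$ with $\nu(Z)=n$. Define $F_\Omega$ by
$$\frac1{F_\Omega(s)}=\frac1{Z(s)}+\sum_{i=1}^{m-1}\frac{s}{s+\Omega^i}.$$
For large $\Omega$, this function has degree $m+1$ and lies in $\mathcal Z_{m,n}\cap\mathcal Z_{m+1,2}$. Suppose that $F_\Omega\in\mathcal Z_{m,n-1}$ along a sequence $\Omega\to\infty$.

By the network equivalence in [2, Section V], any succession of series and parallel resistors attached to a subnetwork can be replaced by two resistors, after scaling the impedance of that subnetwork. So we may bound the number of resistors, and pass to a subsequence on which the configuration is fixed. We may also assume that the impedance of every element at each of the points $s=\Omega^i$, $0\le i<m$, converges in $[0,\infty]$. Say that the element *survives at scale $i$* if this limit is finite and nonzero. A capacitor survives at no more than one scale.

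Series and parallel connection are continuous operations on $[0,\infty]$. Hence, for $s>0$, the limit of $F_\Omega(\Omega^is)$ is the impedance of a series-parallel network formed from elements that survive at scale $i$, the others having become short or open circuits. For $i\ge1$, this limit is
$$\left(\frac1{Z(\infty)}+i-1+\frac s{s+1}\right)^{-1}.$$
It is strictly decreasing for $s>0$, whereas the impedance of a resistor-inductor network is nondecreasing there. So a capacitor survives at each of the scales $1,\dots,m-1$, and at most one survives at scale $0$. But the limit at scale $0$ is $Z$. Thus $Z\in\mathcal Z_{1,n-1}$, a contradiction. ∎

## VII. Passive mechanical control

Consider a series-parallel suspension whose transfer function from force to relative velocity is to be $Z_\rho$, with $\rho>1$. One inerter and one spring suffice up to $\rho=3$. A second spring extends the range at least as far as $\rho=2+\sqrt2$. Both of these values appear in the four- and five-element realizability conditions of [7]. With a single inerter, Theorem 9 shows that the least number of springs is
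$$\left(\frac{\theta_*^3}{6\cos\theta_*\sin^3\theta_*}\right)^{1/2}\frac1{\sqrt{\rho_*-\rho}}+O(1)\qquad(\rho\uparrow\rho_*),$$
where the constant is approximately $0.478$. At $\rho=\rho_*$, no finite number of springs and dampers is enough. Yet two inerters and two springs suffice throughout $1<\rho<\rho_*$.

This has a bearing on design methods that enumerate configurations. A search over series-parallel networks with one inerter and a bounded number of springs always misses some biquadratics that one inerter can realize. On the other hand, for any given number of springs, the nonregular biquadratics are all covered by the ladder (8)–(9) and its image under $\dagger$.

## VIII. Conclusions

We determined the biquadratic impedances in $\mathcal Z_{1,n}$ for every $n$, together with explicit realizations that use the least number of inductors. Each additional inductor enlarges the class, and the limiting class has a transcendental boundary, although a second capacitor reduces the number of inductors needed to two. For every fixed positive number of capacitors, the McMillan degree gives no bound on the number of inductors that a series-parallel realization may require. The corresponding classifications for two capacitors, and for networks containing bridges, remain to be found.

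## References

[1] M. C. Smith, "Synthesis of mechanical networks: the inerter," *IEEE Trans. Autom. Control*, vol. 47, 2002.

[2] T. H. Hughes, "Minimal series-parallel network realizations of bicubic impedances," arXiv:1804.01493.

[3] P. M. Lin, "A theorem on equivalent one-port networks," *IEEE Trans. Circuit Theory*, vol. 12, 1965.

[4] J. Z. Jiang and M. C. Smith, "Regular positive-real functions and five-element network synthesis for electrical and mechanical networks," *IEEE Trans. Autom. Control*, vol. 56, 2011.

[5] C. G. Vasiliu, "Series-parallel six-element synthesis of the biquadratic impedances," *IEEE Trans. Circuit Theory*, vol. 17, 1970.

[6] J. Z. Jiang and M. C. Smith, "Series-parallel six-element synthesis of biquadratic impedances," *IEEE Trans. Circuits Syst. I*, vol. 59, 2012.

[7] K. Wang, M. Z. Q. Chen, C. Li, and G. Chen, "Supplementary material to: Passive controller realization of a biquadratic impedance with double poles and zeros as a seven-element series-parallel network for effective mechanical control," arXiv:1810.06592.

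[8] R. Bott and R. J. Duffin, "Impedance synthesis without use of transformers," *J. Appl. Phys.*, vol. 20, 1949.

[9] T. H. Hughes and M. C. Smith, "On the minimality and uniqueness of the Bott-Duffin realization procedure," *IEEE Trans. Autom. Control*, vol. 59, 2014.

[10] T. H. Hughes and M. C. Smith, "Algebraic criteria for circuit realisations," in *Mathematical System Theory: Festschrift in Honor of Uwe Helmke*, 2013.

[11] M. Z. Q. Chen and M. C. Smith, "Restricted complexity network realizations for passive mechanical control," *IEEE Trans. Autom. Control*, vol. 54, 2009.

[12] E. A. Guillemin, *Synthesis of Passive Networks*. Wiley, 1957.

[13] T. H. Hughes, "Why RLC realizations of certain impedances need many more energy storage elements than expected," *IEEE Trans. Autom. Control*, vol. 62, 2017.
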